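\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\title{\Large\bfseries Limits to improving the Efron--Morris estimator of a
complex normal mean matrix with unknown covariance%
\thanks{{\it Mathematics Subject Classification.} Primary: 62H12, Secondary: 62C20.
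{\it Key words and phrases.} relative savings, substitution rule, triangular group,
unbiased estimation of risk, complex Wishart distribution.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An $m\times p$ complex normal mean matrix is estimated under invariant loss, with the help of an
independent Wishart matrix on $n\ge p$ degrees of freedom. We study the largest fraction $\kappa$
of the risk saving of the known-covariance Efron--Morris estimator that can be kept, at all
parameter values, when the covariance is unknown. For $p>m$, the best fraction within Konno's
invariant class is $(n+m-p)/(n+2m-p)$, and a non-invariant estimator is constructed that keeps
strictly more. An explicit formula is obtained that approximates $\kappa$ uniformly over
$m<p\le n$ as $n\to\infty$. It equals the invariant fraction when
$m(p-m)\le(n+m-p)(n+2m-p)$ and has a different form beyond this boundary. For fixed $m\ge2$ and
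fixed $n-p$, it is shown that $1-\kappa\sim2/\log p$ as $p\to\infty$.
\end{abstract}

\section{Introduction}
The distribution theory of complex normal and Wishart matrices goes back to Goodman~\cite{Goodman}
and Khatri~\cite{Khatri}, and shrinkage for complex data to Lillest{\o}l~\cite{Lillestol}.
Konno~\cite{Konno2013} obtained an unbiased risk estimate for a class of invariant estimators of a
complex mean matrix and derived minimax estimators from it, among them an Efron--Morris estimator.
He also pointed out a substitution rule that turns results for tall matrices into results for wide
ones. Our aim is to find how far the guarantee of this estimator can be raised when all estimators
are allowed. For wide matrices the answer is not the one given by the substitution rule.

We observe independent matrices
\begin{equation}\label{eq:model}
 \bZ\sim\C N_{m\times p}(\bXi,\bI_m\otimes\Sig),\qquad \bS\sim\C W_p(\Sig,n),
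 \qquad n\ge p,\quad \nu:=|m-p|\ge1,
\end{equation}
where $\bXi$ and the positive definite matrix $\Sig$ are unknown. The loss is
$\Tr\{(\widehat\bXi-\bXi)\Sig^{-1}(\widehat\bXi-\bXi)^*\}$. The \emph{saving}
$\Delta(\widehat\bXi)$ is $mp$, the risk of $\bZ$, minus the risk of $\widehat\bXi$. If $\Sig$ were
known, one could use the Efron--Morris estimator
\begin{equation}\label{eq:EM}
 \bZ-\nu\bZ(\bZ^*\bZ)^{-1}\Sig\quad(m>p),\qquad
 \bZ-\nu(\bZ\Sig^{-1}\bZ^*)^{-1}\bZ\quad(p>m).
\end{equation}
Its saving is $\Delta_0=\nu^2\,\E\,b(\bZ,\Sig)$, where $b(\bZ,\Sig)$ is the sum of the reciprocals
of the nonzero eigenvalues of $\bZ\Sig^{-1}\bZ^*$. The quantity studied here is
\[
 \kappa=\kappa(m,p,n)=\sup_{\widehat\bXi}\ \inf_{\bXi,\Sig}\ \frac{\Delta(\widehat\bXi)}{\Delta_0},
\]
the supremum being over all measurable functions of $(\bZ,\bS)$. Put $d=n+m-p$. The estimator in
Corollary~1 of \cite{Konno2013} has a constant ratio $\Delta/\Delta_0$, equal to $n/(n+p)$ if $m>p$
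and to $d/(d+m)$ if $p>m$. The second value comes from the first by the substitution
$(p,m,n)\to(m,p,d)$ of Remark~5 in \cite{Konno2013}.

As a point of comparison, we first check by a conjugate prior calculation that $\kappa=n/(n+p)$
for $m>p$. It follows that $d/(d+m)$ is the best fraction in Konno's class for $p>m$. Our main
results concern all estimators in the case $p>m$. For $\mu,\lambda,\delta>0$ let
$N=2\lambda+\delta+\mu$ and
\begin{equation}\label{eq:phi}
 \phi(\mu,\lambda,\delta)=
 \begin{cases}
  \dfrac{\delta}{\delta+\mu}&\text{if }\mu\lambda\le\delta(\delta+\mu),\\[3mm]
  \dfrac{4(\mu+\lambda)N-(N+w)^2}{4\lambda^2}&\text{if }\mu\lambda>\delta(\delta+\mu),
 \end{cases}
\end{equation}
where, in the second branch, $w$ is the unique root in $(\delta+\mu,\infty)$ of
\begin{equation}\label{eq:w}
 w\Bigl(1+\frac{2\delta}{\mu}+\log\frac{w}{\delta+\mu}\Bigr)=N .
\end{equation}
We prove the following statements for $n\ge p>m\ge1$.
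\begin{enumerate}
\item[(a)] For every such triple, $\kappa>d/(d+m)$ (Proposition~\ref{pro:strict}).
\item[(b)] As $n\to\infty$, $\kappa-\phi(m,p-m,d)\to0$ uniformly in $m$ and $p$
(Proposition~\ref{pro:main}).
\item[(c)] If $m\ge2$ and $n-p$ are fixed, then $(1-\kappa)\log p\to2$ as $p\to\infty$
(Corollary~\ref{cor:log}).
\end{enumerate}
Thus invariance always has a cost when $p>m$. The cost vanishes in the limit as long as
$m(p-m)\le d(d+m)$. In the setting of (c), on the other hand, $\kappa$ tends to one while the best
invariant fraction does not change with $p$.

The estimator (\ref{eq:EM}) and the comparison of estimators by relative savings are due to Efron
and Morris~\cite{EM1972,EM1976}, who worked with real data and proved a minimax property for
relative savings when the covariance is known. For unknown covariance, Bilodeau and
Kariya~\cite{BK}, Konno~\cite{Konno1991}, and Tsukuma and Kubokawa~\cite{TK} developed minimax
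estimators and methods of improving them. Those results give sufficient conditions for
domination, whereas (b) and (c) also need bounds that hold for every estimator.

Three classical ideas are used. James and Stein~\cite{JS} showed that the best fully invariant
estimator of a covariance matrix is beaten by one that is invariant only under the triangular group.
Giri, Kiefer and Stein~\cite{GKS} examined the minimaxity of Hotelling's test through priors for
the problem reduced by that group. Matching a normal prior to a linear rule is the method of
Pinsker~\cite{Pinsker}. The new steps are a row-by-row reduction of the matrix problem, a risk
estimate in terms of nested Hotelling statistics, and the solution of the resulting variational
problem.

Section~\ref{sec:prelim} collects notation and a Bayes inequality. Section~\ref{sec:inv} treats
tall matrices and the invariant class. In Section~\ref{sec:wide} we construct the new estimators
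and prove the bounds that match them. The longer computations are placed in the Appendix.

\section{Preliminaries: Notation and basic inequalities}\label{sec:prelim}
\subsection{Notation and complex Wishart distributions}
Vectors are columns unless they are called rows, $|\cdot|$ is the Euclidean or Frobenius norm, and
${\rm Ga}(a)$ is the gamma law with shape $a$ and scale one. The Cholesky factor of a positive
definite matrix $\B A$ is the lower triangular $\B C$ with positive diagonal such that
$\B A=\B C\B C^*$. We use the following standard facts on $\bS\sim\C W_p(\Sig,n)$; see
\cite{Goodman,Khatri}.
\begin{enumerate}
\item[(W1)] If $\Sig=\bI$, the Cholesky factor $\bT$ of $\bS$ has independent entries, with
$T_{kk}^2\sim{\rm Ga}(n-k+1)$ and $T_{kl}\sim\C N(0,1)$ for $l<k$.
\item[(W2)] If $\B A$ is $k\times p$ of rank $k$, then
$(\B A\bS^{-1}\B A^*)^{-1}\sim\C W_k((\B A\Sig^{-1}\B A^*)^{-1},n-p+k)$.
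\item[(W3)] In a block partition, $\bS_{11}^{-1}\bS_{12}$ is, given $\bS_{11}$, normal with mean
$\Sig_{11}^{-1}\Sig_{12}$ and covariance $\bS_{11}^{-1}\otimes\Sig_{22\cdot1}$. The Schur
complement $\bS_{22\cdot1}$ is independent of both, with a law depending only on $\Sig_{22\cdot1}$.
\item[(W4)] $\E\bS=n\Sig$, $\E[\bS\Sig^{-1}\bS]=n(n+p)\Sig$, and $\E\bS^{-1}=\Sig^{-1}/(n-p)$ for
real $n>p$.
\end{enumerate}
Replace $\Sig$ by $\gamma\bS$ in (\ref{eq:EM}). For $m>p$, the Stein identity
(\cite[Lemma~1]{Konno2013}) and (W4) give the saving $\{2n\gamma-n(n+p)\gamma^2\}\Delta_0$. For
$p>m$, (W2) gives the same formula with $(d,m)$ in place of $(n,p)$. The best $\gamma$ yields
Konno's estimator and the two ratios quoted in the Introduction.

\subsection{A Bayes inequality}
Covariances of random matrices are regarded here as operators on $\C^{m\times p}$. The noise in
(\ref{eq:model}) has covariance $\mathcal N:\B A\mapsto\B A\Sig$.

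\begin{lem}\label{lem:bayes}
Let $\B M$ be a fixed matrix, and let $(\Sig,\Omega)$ be random, $\Omega$ being a positive definite
operator on $\C^{m\times p}$. Given $(\Sig,\Omega)$, let $\bZ\sim\C N(\B M,\Omega)$ and
$\bS\sim\C W_p(\Sig,n)$ be independent. Put $\B H=\Omega^{-1}(\bZ-\B M)$ and assume that
$\Tr\Sig^{-1}$ and $\Tr(\B H\Sig\B H^*)$ are integrable. Then
\[
 \kappa\nu^2\,\E\,b(\bZ,\Sig)\le\E\Tr(\bar{\B H}\bar{\B P}^{-1}\bar{\B H}^*),\qquad
 \bar{\B H}=\E[\B H\mid\bZ,\bS],\quad\bar{\B P}=\E[\Sig^{-1}\mid\bZ,\bS].
\]
\end{lem}
\begin{proof}
Suppose that $\Delta(\widehat\bXi)\ge c\Delta_0$ everywhere, with $c>0$. For $s>0$ let $\chi_s$ be
the indicator of $\{s^2\Omega\ge\mathcal N\}$, so that $\chi_s\uparrow1$. On this event $s\bZ$ can
be generated from (\ref{eq:model}) with $\bXi\sim\C N(s\B M,s^2\Omega-\mathcal N)$, and then
$\E[s\bZ-\bXi\mid\bZ,\bS,\Sig,\Omega]=\B H\Sig/s$. Write $\widehat\bXi(s\bZ,\bS)=s\bZ-\B G/s$.
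Averaging the assumed inequality and multiplying by $s^2$, we get
\[
 c\nu^2\,\E[\chi_sb(\bZ,\Sig)]\le
 \E\bigl[\chi_s\{2\re\Tr(\B H\B G^*)-\Tr(\B G\Sig^{-1}\B G^*)\}\bigr].
\]
The terms are integrable because the risk is at most $mp$. Condition on $(\bZ,\bS)$ and maximize
over $\B G$. The maximum tends to $\Tr(\bar{\B H}\bar{\B P}^{-1}\bar{\B H}^*)$ as $s\to\infty$, and
it lies between $0$ and $\E[\Tr(\B H\Sig\B H^*)\mid\bZ,\bS]$. Apply dominated convergence and let
$c\uparrow\kappa$.
\end{proof}

\begin{lem}\label{lem:mix}
Let $q=\nu+1$, let $\eta$ have density $(1+\epsilon)\eta^{-2-\epsilon}$ on $[1,\infty)$, and let
$X\sim\C N_q(0,\bI/\eta)$ given $\eta$. Then $\E\eta=1+1/\epsilon$,
\[
 \nu^2\,\E|X|^{-2}=\nu\,\E\eta,\qquad \E\bigl|\E[\eta X\mid X]\bigr|^2\le\nu\,\E\eta+q .
\]
\end{lem}
\begin{proof}
The equalities are elementary. The posterior density of $z=\eta-1$ is proportional to
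$(1+z)^{\nu-1-\epsilon}\exp(-z|X|^2)$, whose ratio to $z^{\nu-1}\exp(-z|X|^2)$ is decreasing. Hence
$\E[\eta\mid X]\le1+\nu/|X|^2$. Multiply by $\eta|X|^2$ and take expectations.
\end{proof}

\section{Tall matrices and the invariant class}\label{sec:inv}
Let $\B F$ be the diagonal matrix of the ordered nonzero eigenvalues of $\bZ\bS^{-1}\bZ^*$, and let
$\bPhi(\B F)$ be a measurable real diagonal matrix function. The class (8) of \cite{Konno2013},
which we call the invariant class, consists of the estimators
\begin{equation}\label{eq:class}
 \bZ\{\bI+\B A\bPhi(\B F)\B A^{-1}\}\quad(m>p),\qquad
 \{\bI+\B U\bPhi(\B F)\B U^*\}\bZ\quad(p>m).
\end{equation}
Here $\B A^*\bS\B A=\bI$ and $\B A^*\bZ^*\bZ\B A=\B F$ in the first case, and
$\bZ\bS^{-1}\bZ^*=\B U\B F\B U^*$ with $\B U$ unitary in the second.

\begin{pro}\label{pro:inv}
{\rm(i)} If $m>p$, then $\kappa=n/(n+p)$.
{\rm(ii)} If $p>m$, the maximum of $\inf_{\bXi,\Sig}\Delta/\Delta_0$ over the class
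$(\ref{eq:class})$ is $d/(d+m)$.
\end{pro}
\begin{proof}
Konno's estimator attains both values, so only the upper bounds are needed.

(i) In Lemma~\ref{lem:bayes} take $\Sig^{-1}\sim\C W_p(\bI,\alpha)$ with real $\alpha>p$, and take
$\bZ$ independent of $\Sig$ as follows. The first $q=\nu+1$ entries of its first column form the
vector $X$ of Lemma~\ref{lem:mix}. The other entries are independent normal variables of variance
one. They have mean zero, except that the lower right $(p-1)\times(p-1)$ block has mean $L\bI$.
Then $\bar{\B H}$ depends only on $\bZ$, and $\E|\bar{\B H}|^2\le\nu\E\eta+mp$. By conjugacy and
(W4),
\[
 \E\Sig=\frac{\bI}{\alpha-p},\qquad
 \E\bar{\B P}^{-1}=\frac{\E(\bI+\bS)}{n+\alpha}=\frac{n+\alpha-p}{n+\alpha}\,\E\Sig .
\]
Since $b=\Tr\{(\bZ^*\bZ)^{-1}\Sig\}$, we obtain
\[
 \kappa\nu^2\,\E\Tr(\bZ^*\bZ)^{-1}\le\frac{n+\alpha-p}{n+\alpha}(\nu\E\eta+mp).
\]
The $(1,1)$ entry of $(\bZ^*\bZ)^{-1}$ is the inverse squared distance from the first column to the
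span of the others, and tends to $|X|^{-2}$ as $L\to\infty$. By Fatou's lemma the left side may be
replaced by $\kappa\nu\E\eta$. Let $\epsilon\downarrow0$ and then $\alpha\downarrow p$.

(ii) We verify the substitution rule for every measurable $\bPhi$. By invariance take $\Sig=\bI$.
Let $\B W=\bZ\bZ^*$ and $\B J=\B U\bPhi(\B F)\B U^*$. By (W2) we may replace $\bZ\bS^{-1}\bZ^*$ by
$\B W^{1/2}\bS_0^{-1}\B W^{1/2}$, where $\bS_0\sim\C W_m(\bI,d)$ is independent of $\bZ$. For the
tall data $(\bZ^*,\bS_0)$ one can take $\B A=\B W^{-1/2}\B U\B F^{1/2}$. The conjugate transpose of
the tall estimator with the same $\bPhi$ is therefore $(\bI+\B W^{1/2}\B J\B W^{-1/2})\bZ$, while
the wide estimator is $(\bI+\B J)\bZ$.

Both risks depend only on the singular values of $\bXi$, so we may give $\bXi$ the uniform law on
the matrices with these singular values. The marginal density of $\bZ$ is then a function of its
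singular values, and $\E[\bXi\mid\bZ]-\bZ$ is half the real gradient of its logarithm. Thus
$\E[\bXi\mid\bZ]=(\bI+\B J_0)\bZ$, with $\B J_0$ Hermitian and commuting with $\B W$. Apart from the
posterior variance, the two posterior losses are $|\B W^{1/2}(\B J-\B J_0)|^2$ and
$|(\B J-\B J_0)\B W^{1/2}|^2$, which are equal. The two problems also have the same $\Delta_0$, so
(i) gives the bound $d/(d+m)$.
\end{proof}

\section{Wide matrices and non-invariant estimators}\label{sec:wide}
From now on $n\ge p>m$, and we write $D_k=n+p+2-2k$.

\subsection{Unbiased risk estimate for a class of triangular estimators}\label{sec:ure}
Fix an integer $j$ with $m\le j<p$, and put
\[
 q=p-j+1,\qquad r=j-1,\qquad d_j=n-q+1=n+j-p .
\]
The main case is $j=m$, where $q=\nu+1$, $d_j=d$ and $D_q=d+m$. Let $X\sim\C N_q(\theta,\bPsi)$ and
$\bS_1\sim\C W_q(\bPsi,n)$ be independent. For a $\C^q$-valued function $g=g(X,\bS_1)$ such that
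$g^*(\bPsi^{-1}+\bS_1^{-1})g$ is integrable, define
\[
 \Upsilon(g)=\E\bigl[2\re\{(X-\theta)^*\bPsi^{-1}g\}-g^*(\bPsi^{-1}+r\bS_1^{-1})g\bigr].
\]
Such a function defines an estimator of $\bXi$, row by row. Let $z_i^*$ be the $i$th row of $\bZ$.
Choose a $p\times q$ matrix $\B O_i$ of rank $q$, depending measurably on the other rows only, such
that $\B O_i^*z_l=0$ for $l\ne i$. Estimate $\E z_i$ by
\begin{equation}\label{eq:row}
 z_i-\bS\B O_i(\B O_i^*\bS\B O_i)^{-1}\,g(\B O_i^*z_i,\ \B O_i^*\bS\B O_i).
\end{equation}

\begin{lem}\label{lem:row}
If $c>0$ and $\Upsilon(g)\ge c\,\E(X^*\bPsi^{-1}X)^{-1}$ for all $(\theta,\bPsi)$, then the
estimator $(\ref{eq:row})$ satisfies $\Delta\ge(c/\nu^2)\Delta_0$ for all $(\bXi,\Sig)$.
\end{lem}
\begin{proof}
Condition on the rows other than the $i$th, and complete $\B O_i$ to a nonsingular matrix. In the
corresponding coordinates $z_i=(X,X_2)$ has mean $(\theta,\theta_2)$, $\bPsi=\Sig_{11}$, and the
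vector subtracted in (\ref{eq:row}) is $(g,\bS_{21}\bS_{11}^{-1}g)$. The loss in this row is
\[
 |\bPsi^{-1/2}(X-\theta-g)|^2+
 \bigl|\Sig_{22\cdot1}^{-1/2}\{\varepsilon-(\bS_{21}\bS_{11}^{-1}-\Sig_{21}\bPsi^{-1})g\}\bigr|^2,
\]
where $\varepsilon=X_2-\theta_2-\Sig_{21}\bPsi^{-1}(X-\theta)$ is independent of $(X,\bS)$. By (W3)
the second term has mean $r+rg^*\bS_{11}^{-1}g$ given $(X,\bS_{11})$. The conditional saving in
this row is therefore $\Upsilon(g)$.

Every $z$ with $\B O_i^*z=X$ satisfies $X^*\bPsi^{-1}X\le z^*\Sig^{-1}z$. Hence $X^*\bPsi^{-1}X$ is
at most the squared $\Sig^{-1}$-distance from $z_i$ to the span of the other $z_l$. That squared
distance is the reciprocal of the $(i,i)$ entry of $(\bZ\Sig^{-1}\bZ^*)^{-1}$. Sum over $i$.
\end{proof}

Let $\B C$ be the Cholesky factor of $\bS_1$, and set
\[
 y=\B C^{-1}X,\qquad t_k=|y_k|^2,\qquad Y_k=t_1+\dots+t_k,\qquad x_k=Y_k/Y_q .
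\]
Thus $Y_k$ is the Hotelling statistic of the first $k$ coordinates, and $x_0=0$. We consider
\begin{equation}\label{eq:tri}
 g=\B C\Diag(a_1,\dots,a_q)\,y,\qquad a_k=\alpha_k(x_1,\dots,x_{q-1})/Y_q,
\end{equation}
where the $\alpha_k$ are real and continuously differentiable on
$\{0\le x_1\le\dots\le x_{q-1}\le1\}$. Put $u_k=1+a_1t_1+\dots+a_kt_k$.

\begin{lem}\label{lem:ure}
For $g$ as in $(\ref{eq:tri})$, with $u_k$ regarded as a function of $(Y_1,\dots,Y_q)$,
\[
 \Upsilon(g)=\E\,\widehat\Upsilon,\qquad
 \widehat\Upsilon=\sum_{k=1}^q\Bigl\{\frac{\partial(u_k^2)}{\partial Y_k}-D_ka_k^2t_k\Bigr\}.
\]
\end{lem}
\begin{proof}
The rule is equivariant under lower triangular matrices with positive diagonal, so we may take
$\bPsi=\bI$. For fixed $\bS_1$ it is $O(|X|^{-1})$ with derivatives $O(|X|^{-2})$, and $q\ge2$. The
Stein identity therefore applies. The divergence is unchanged by the linear substitution
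$X=\B Cy$, so the first term of $\Upsilon(g)$ equals $2\E\sum_k\partial(a_kt_k)/\partial t_k$. Also
$g^*\bS_1^{-1}g=\sum_ka_k^2t_k$, and $\E|g|^2$ is given by Lemma~\ref{lem:chol} in the Appendix.
Since $q+r=p$, these terms add up to
\[
 \E\sum_{k=1}^q\Bigl\{\frac{\partial(u_k^2-u_{k-1}^2)}{\partial t_k}-D_ka_k^2t_k\Bigr\},
 \qquad u_0=1 .
\]
Insert $\partial/\partial t_k=\sum_{l\ge k}\partial/\partial Y_l$, and the sum telescopes.
\end{proof}

\subsection{Alternative estimators}
By (W2), $\E[1/Y_q\mid X]=d_j/(X^*\bPsi^{-1}X)$. A constant lower bound on $Y_q\widehat\Upsilon$
thus verifies the hypothesis of Lemma~\ref{lem:row}.

\begin{pro}\label{pro:strict}
For all $n\ge p>m\ge1$ we have $\kappa>d/(d+m)$. That is, the saving of Konno's Efron--Morris
estimator can be exceeded by a fixed factor greater than one at all parameter values.
\end{pro}
\begin{proof}
Take $j=m$ and write $x=x_{q-1}$. Let $\alpha_k=\alpha(x)$ for $k<q$ and
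$\alpha_q=\tilde\alpha(x)$. Then $u_k=1+x_k\alpha$ for $k<q$, and $u_q=1+\beta$ with
$\beta=x\alpha+(1-x)\tilde\alpha$. Since
$\sum_{k<q}D_k(x_k-x_{k-1})=D_qx+2\sum_{k<q}x_k$, Lemma~\ref{lem:ure} gives
\[
 Y_q\widehat\Upsilon=2\nu\alpha+2x(1+x\alpha)\alpha'-2x(1+\beta)\beta'
 -D_q\{x\alpha^2+(1-x)\tilde\alpha^2\}.
\]
With $c=\nu/D_q$, choose $\alpha=c-\epsilon Bx$ and $\tilde\alpha=\alpha-\epsilon\zeta$, where
\[
 \zeta(x)=\frac{1-x}{\nu}-\frac{x}{1+c},\qquad
 B=\frac1c\Bigl\{3+\frac{\nu}{1+c}+\frac{2(1+c)}{\nu}\Bigr\}.
\]
Then $Y_q\widehat\Upsilon$ is a polynomial in $(\epsilon,x)$. Its value at $\epsilon=0$ is
$\nu^2/D_q$, and its coefficient of $\epsilon$ is
\[
 2\bigl[\nu(1-x)\zeta+(1+c)x\{(1-x)\zeta\}'+cBx(1-x)\bigr]=2 .
\]
For small $\epsilon>0$ it is therefore at least $\nu^2/D_q+\epsilon$ on $[0,1]$.
Lemma~\ref{lem:row} yields $\kappa\ge d/(d+m)+\epsilon d/\nu^2$.
\end{proof}

A larger gain comes from letting the weights $a_k$ decrease along the coordinates. Let $U$ be a
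positive concave $C^2$ function on $[0,1]$, linear near zero, with $U(0)=1$. Take
\begin{equation}\label{eq:concave}
 \alpha_k=\int_0^1U'\bigl(x_{k-1}+s(x_k-x_{k-1})\bigr)\,ds,\qquad\text{so that}\quad u_k=U(x_k).
\end{equation}
The guarantee of this rule is expressed by
\begin{equation}\label{eq:J}
 J(U;\mu,\lambda,\delta)=2\lambda U'(0)+2\delta\int_0^1UU''\Bigl(\frac1x-1\Bigr)dx
 -(\delta+\mu)\int_0^1U'^2\,dx .
\end{equation}

\begin{pro}\label{pro:lower}
For every integer $j$ with $\max(m,2)\le j<p$,
\[
 \kappa\ge\Bigl(\frac{p-j}{p-m}\Bigr)^2\frac{d_j}{d_j+1}\,\phi(j-1,\,p-j,\,d_j+1).
\]
\end{pro}
\begin{proof}
For the rule (\ref{eq:concave}), $Y_q\,\partial(u_k^2)/\partial Y_k$ equals $2U(x_k)U'(x_k)$ if
$k<q$, and zero if $k=q$. The Cauchy--Schwarz inequality gives
$Y_qa_k^2t_k\le\int_{x_{k-1}}^{x_k}U'^2$. Since $D_k=D_q+2(q-k)$,
\begin{align*}
 Y_q\widehat\Upsilon
 &\ge\sum_{k<q}\Bigl\{2U(x_k)U'(x_k)-2\int_0^{x_k}U'^2\Bigr\}-D_q\int_0^1U'^2\\
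 &=2(q-1)U'(0)+2\int_0^1U(x)U''(x)\,\#\{k<q:x_k>x\}\,dx-D_q\int_0^1U'^2 .
\end{align*}
Here $UU''\le0$, $q-1=p-j$ and $D_q=(d_j+1)+(j-1)$. Divide by $Y_q$ and apply
Lemma~\ref{lem:count} in the Appendix to obtain
\[
 \Upsilon(g)\ge d_j\,J(U;j-1,p-j,d_j+1)\;\E(X^*\bPsi^{-1}X)^{-1}.
\]
Lemma~\ref{lem:saddle} gives an explicit positive concave $U$ with $J=\lambda^2\phi/\delta$. Its
second derivative is bounded, vanishes near zero, and has at most one jump. Smoothing the jump
changes $J$ by an arbitrarily small amount, and Lemma~\ref{lem:row} completes the proof.
\end{proof}

\subsection{Bounds for all estimators}\label{sec:upper}
In this subsection $j=m$, so that $q=\nu+1$ and $r=m-1$. The next lemma is a converse to
Lemma~\ref{lem:row}: no estimator can avoid the term $r\bS_1^{-1}$.

\begin{lem}\label{lem:red}
Let $\bPsi,\bGam$ be random $q\times q$ positive definite matrices with
$\E\Tr(\bPsi+\bPsi^{-1}+\bGam^{-1}\bPsi)<\infty$. Given them, let $X\sim\C N_q(0,\bGam)$ and
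$\bS_1\sim\C W_q(\bPsi,n)$ be independent. Then
\[
 \kappa\nu^2\,\E(X^*\bPsi^{-1}X)^{-1}\le
 \sup_{g(X,\bS_1)}\E\bigl[2\re(X^*\bGam^{-1}g)-g^*(\bPsi^{-1}+r\bS_1^{-1})g\bigr].
\]
\end{lem}
\begin{proof}
The right side equals $\E[\bar h^*(\bar{\B P}_1+r\bS_1^{-1})^{-1}\bar h]$, where $\bar h$ and
$\bar{\B P}_1$ are the conditional means of $\bGam^{-1}X$ and $\bPsi^{-1}$ given $(X,\bS_1)$. For
$m=1$ the claim is Lemma~\ref{lem:bayes}.

For $m\ge2$, let $\B B$ be an independent $q\times r$ matrix with independent $\C N(0,\tau)$
entries. Define $\Sig$ by $\Sig_{11}=\bPsi$, $\Sig_{12}=\bPsi\B B$ and $\Sig_{22\cdot1}=\bI$, and
identify $\bS_1$ with $\bS_{11}$. Let the first row of $\bZ$ begin with $X^*$. Let the other entries
be normal with variance $\sigma^2$, independent of each other and of everything else. They have
mean zero, except that the lower right $r\times r$ block has mean $L\bI$.

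We have $g^*\Sig^{-1}g=g_1^*\bPsi^{-1}g_1+|g_2-\B B^*g_1|^2$ for $g=(g_1,g_2)$. By (W3), the
posterior of $(\bPsi,\bGam)$ depends only on $(X,\bS_1)$, and each column of $\B B$ has posterior
covariance $(\bS_1+\bI/\tau)^{-1}$. Taking posterior means and minimizing over $g_2$, we find that
the upper left block of $\bar{\B P}^{-1}$ is
\[
 \B R_\tau=\{\bar{\B P}_1+r(\bS_1+\bI/\tau)^{-1}\}^{-1}.
\]
The square root of the bound in Lemma~\ref{lem:bayes} is a seminorm of $\B H$ that does not exceed
$\{\E\Tr(\B H\Sig\B H^*)\}^{1/2}$. Separating the entries $X^*\bGam^{-1}$ of $\B H$ from the rest,
we get
\[
 \{\kappa\nu^2\,\E\,b(\bZ,\Sig)\}^{1/2}\le
 \{\E[\bar h^*\B R_\tau\bar h]\}^{1/2}+\{m\,\E\Tr\Sig/\sigma^2\}^{1/2}.
\]
As $L\to\infty$, the span of the last $r$ rows of $\bZ$ tends to $\{0\}\times\C^r$. So the $(1,1)$
entry of $(\bZ\Sig^{-1}\bZ^*)^{-1}$ tends to $(X^*\bPsi^{-1}X)^{-1}$. Use Fatou's lemma, let
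$\sigma\to\infty$, and finally let $\tau\to\infty$.
\end{proof}

\begin{pro}\label{pro:upper}
For $n\ge p>m\ge1$ we have $\kappa\le n/(n+m-1)$. If $m\ge2$, then also
\begin{equation}\label{eq:harm}
 \kappa\le\frac1{p-m}\Biggl\{p-(n+1)\Bigl(\frac d{m-1}+\sum_{k=1}^{p-m+1}\frac1{D_k}\Bigr)^{-1}\Biggr\}.
\end{equation}
\end{pro}
\begin{proof}
In Lemma~\ref{lem:red} take $\bPsi=\bI$ and $\bGam=\bI/\eta$, with $\eta$ as in
Lemma~\ref{lem:mix}. The matrix $\E(\bI+r\bS_1^{-1})^{-1}$ is a multiple of $\bI$ by unitary
invariance. The multiple is at most $n/(n+r)$, by Jensen's inequality for the eigenvalues. Thus
$\kappa\nu\E\eta\le n(\nu\E\eta+q)/(n+r)$, and the first bound follows as $\epsilon\downarrow0$.

For the second bound use Lemma~\ref{lem:haar} in the Appendix with $\B V=\bI$. Its left side is
$\kappa\nu$. Let $\B R$ be the Cholesky factor of $\bI+yy^*$, and put $\zeta=\B R^{-1}y$,
$\omega=1-|\zeta|^2$ and $\B D=\Diag(D_1,\dots,D_q)$. By (\ref{eq:post}), the conditional law of
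$\bT\B R$ given $y$ is that in (W1) with $n+1$ degrees of freedom. Hence
$\B R^*\E[\bT^*\bT\mid y]\B R=\B D-r\bI$. Since $\B R^*\B R=\bI+\zeta\zeta^*/\omega$,
\[
 \B R^*\bar h=(\B D-r\bI)\zeta,\qquad \B R^*\bar{\B Q}\B R=\B D+r\zeta\zeta^*/\omega .
\]
The formula for the inverse of a rank one perturbation now gives
\[
 \bar h^*\bar{\B Q}^{-1}\bar h=\zeta^*(\B D-r\bI)\zeta+r-(\zeta^*\B D^{-1}\zeta+\omega/r)^{-1}.
\]
By (W2), $|\zeta_1|^2+\dots+|\zeta_k|^2=Y_k/(1+Y_k)$ has the beta law with parameters $(k,n-k+1)$.
So $\E|\zeta_k|^2=1/(n+1)$, $\E\omega=d/(n+1)$, and the first term has mean $q$. Jensen's
inequality for the last term gives (\ref{eq:harm}).
\end{proof}

\subsection{The limiting fraction}
\begin{pro}\label{pro:main}
With $\phi$ given by $(\ref{eq:phi})$,
\[
 \lim_{n\to\infty}\ \max_{1\le m<p\le n}\bigl|\kappa(m,p,n)-\phi(m,\,p-m,\,n+m-p)\bigr|=0 .
\]
\end{pro}
\begin{proof}
The function $\phi$ is homogeneous of degree zero. It is continuous, since $w=\delta+\mu$ on the
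boundary between the branches and the two expressions then agree. It suffices to consider
sequences with $(m,\nu,d)/n\to(\mu,\lambda,\delta)$. Then $\lambda+\delta=1$ and
$0\le\mu\le\delta$.

Suppose that $\mu\lambda>0$. Proposition~\ref{pro:lower} with $j=m$ gives
$\liminf\kappa\ge\phi(\mu,\lambda,\delta)$, and Lemma~\ref{lem:limit} in the Appendix gives
$\limsup\kappa\le\phi(\mu,\lambda,\delta)$.

Suppose that $\mu\lambda=0$ and $\delta>0$. Eventually $\phi(m,\nu,d)=d/(d+m)$, and the two sides
of $d/(d+m)\le\kappa\le n/(n+m-1)$ have the same limit.

Suppose finally that $\delta=0$. We note that $\phi(\mu',\lambda',\delta')\to1$ whenever
$(\mu'+\delta')/\lambda'\to0$. Indeed, $1-\phi\le\delta'/\lambda'$ in the first branch, while in
the second branch $N/\lambda'\to2$ and (\ref{eq:w}) forces $w/\lambda'\to0$. Thus
$\phi(m,\nu,d)\to1$. The same remark and Proposition~\ref{pro:lower} with
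$j=m+\lceil\sqrt n\,\rceil$ give $\liminf\kappa\ge1$, and $\kappa\le1$ by
Proposition~\ref{pro:upper}.
\end{proof}

The bounds for finite sizes also determine how fast $\kappa$ approaches one when there are few
rows.

\begin{cor}\label{cor:log}
If $m\ge2$ and $n-p\ge0$ are fixed, then $(1-\kappa)\log p\to2$ as $p\to\infty$.
\end{cor}
\begin{proof}
The sum in (\ref{eq:harm}) is $\frac12\log p+O(1)$, so $\kappa\le1-(2+o(1))/\log p$. In
Proposition~\ref{pro:lower} take $j=\lceil(\log p)^2\rceil$. The factors in front of $\phi$ are
$1-O((\log p)^{-2})$. The second branch of (\ref{eq:phi}) applies with $N=n+p$, and (\ref{eq:w})
gives $w\sim2p/\log p$. Hence
\[
 \phi=\frac{4(p-1)(n+p)-(n+p+w)^2}{4(p-j)^2}=1-\frac{2+o(1)}{\log p}.\qedhere
\]
\end{proof}

\begin{remark}
The condition for the first branch can be written $3m^2+(3n-4p)m+(n-p)^2\ge0$. It holds for all $m$
if $n\ge2p/\sqrt3$, so Konno's estimator is asymptotically optimal for our criterion in that range.
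For $n=p$ its fraction is $1/2$, and the condition is $p\le3m$. At $p/m=10,\,100,\,1000$ the values
of $\phi$ are then about $0.53,\,0.64,\,0.73$.
\end{remark}

\begin{remark}
We have not found the exact value of $\kappa$ at finite sizes with $p>m$, nor the analogue of
Corollary~\ref{cor:log} for $m=1$.
\end{remark}

\appendix
\section{Appendix}
Section~\ref{a1} contains the distributional computations for the estimators. Section~\ref{a2}
solves the variational problem, and Section~\ref{a3} turns its solution into a sequence of priors.

\subsection{Calculus on the Cholesky factor}\label{a1}
We use the notation of Section~\ref{sec:ure} with $\bPsi=\bI$, and write $\bT$ for $\B C$. In both
lemmas $X$ is fixed, with nonzero first coordinate. The results can be integrated over $X$, because
$1/Y_q\le|\bT|^2/|X|^2$ and $\E|X|^{-2}<\infty$.

\begin{lem}\label{lem:chol}
For $g$ as in $(\ref{eq:tri})$ and $A_k=u_k-1$,
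\[
 \E|g|^2=\E\sum_{k=1}^q\Bigl\{(n+q+2-2k)a_k^2t_k-\frac{\partial(A_k^2-A_{k-1}^2)}{\partial t_k}\Bigr\}.
\]
\end{lem}
\begin{proof}
A right Haar measure on the group of lower triangular matrices with positive diagonal is
$\prod_kT_{kk}^{-2(q-k)-1}d\bT$. By (W1), the density of $\bT$ with respect to it is proportional
to $\prod_kT_{kk}^{2(n+q+1-2k)}\exp(-|\bT|^2)$. Let $\B E$ be lower triangular with real diagonal,
and let $f(y)$ be real, $C^1$ for $y\ne0$, and homogeneous of degree $-2$. In the integral
$\E f(y)$ substitute $\bT\exp(s\B E)$ for $\bT$, which turns $y$ into $\exp(-s\B E)y$.
Differentiation at $s=0$ is allowed by the Gaussian decay, and gives
\[
 \E[2f\re\Tr(\bT^*\bT\B E)]=\E\Bigl[2f\sum_k(n+q+1-2k)E_{kk}-df(\B Ey)\Bigr].
\]
Let $\B N$ be lower triangular with $N_{kl}=a_ka_ly_k\bar y_l$ for $l<k$ and $N_{kk}=a_k^2t_k/2$.
Then $|g|^2=2\re\Tr(\bT^*\bT\B N)$. Sum the identity over the standard real basis of the matrices
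$\B E$, taking for $f$ the corresponding coordinate of $\B N$. The terms $df(\B Ey)$ from a position
$l<k$ add up to
\[
 2\re\Bigl(y_l\frac{\partial N_{kl}}{\partial y_k}\Bigr)=\frac{\partial(2a_kt_ka_lt_l)}{\partial t_k},
\]
where $\partial/\partial y_k$ is the Wirtinger derivative. The position $(k,k)$ gives
$t_k\,\partial(a_k^2t_k)/\partial t_k=\partial(a_k^2t_k^2)/\partial t_k-a_k^2t_k$. Since
$A_k^2-A_{k-1}^2=a_k^2t_k^2+2a_kt_kA_{k-1}$, the formula follows.
\end{proof}

\begin{lem}\label{lem:count}
For $0<x<1$,
\[
 \E\frac1{Y_q}=\frac{d_j}{|X|^2},\qquad
 \E\frac{\#\{k<q:x_k>x\}}{Y_q}\le\frac{d_j(d_j+1)}{|X|^2}\Bigl(\frac1x-1\Bigr).
\]
\end{lem}
\begin{proof}
Write $\bS_1=\B G^*\B G$, where $\B G$ is $n\times q$ with independent $\C N(0,1)$ entries. Then
\[
 |X|^2/Y_k=\min\{|\B Gz|^2:\ z\in\C^k\times\{0\},\ X^*z=|X|\}.
\]
The admissible $z$ are $X/|X|$ plus the points of a $(k-1)$-dimensional affine subspace of
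$X^\perp$. Condition on the restriction of $\B G$ to $X^\perp$, which is independent of the
standard normal vector $\B GX/|X|$. The minimum is the squared distance from this vector to a fixed
$(k-1)$-dimensional affine subspace of the $(q-1)$-dimensional space $\B G(X^\perp)$.

Hence $|X|^2/Y_k=R+R_k$, where $R\sim{\rm Ga}(d_j)$ is independent of the $R_k$ and $R_q=0$. For
$k<q$, $R_k$ is the squared norm of a shifted standard normal vector in $\C^{q-k}$, so it is
stochastically at least ${\rm Ga}(q-k)$. Now $x_k>x$ means $R_k<R(1/x-1)$, and
$\sum_{l\ge1}P\{{\rm Ga}(l)<s\}=s$. The second expectation is therefore at most
$(1/x-1)\E R^2/|X|^2$, and the first is $\E R/|X|^2$.
\end{proof}

\subsection{The variational problem}\label{a2}
In the next lemma, $U$ describes the estimator and $K$ describes the prior.

\begin{lem}\label{lem:saddle}
Let $\mu,\lambda,\delta>0$. There are $C^1$ functions $U,K$ on $[0,1]$, smooth on each of at most
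two closed subintervals covering $[0,1]$, with the following properties.
\begin{enumerate}
\item[{\rm(i)}] $U$ is positive, concave and linear near zero, and $U(0)=1$. Moreover $K(0)=0$,
$K(1)=\lambda$ and $K'>0$.
\item[{\rm(ii)}] With $D=N-2K$, we have $D(x)U'(x)=U(x)K'(x)+\int_x^1U'K'$.
\item[{\rm(iii)}] The function $v(x)=\{\lambda+\delta-K(x)\}/K'(x)-x$ is nonnegative.
\item[{\rm(iv)}] $J(U;\mu,\lambda,\delta)=\int_0^1U'K'=\lambda^2\phi(\mu,\lambda,\delta)/\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
According to the branch of (\ref{eq:phi}), put
\begin{align*}
 x_*&=1,& a&=\frac{\lambda}{\delta+\mu},& \beta&=\lambda(1+a)&&\text{(first branch)},\\
 x_*&=\frac{2\delta}{w+\delta-\mu}<1,& a&=\frac{\mu+\lambda-w}{\delta},&
 \beta&=\frac{(N-w)^2}{4\delta}&&\text{(second branch)}.
\end{align*}
On $[0,x_*]$ let $U=1+ax$ and $K=\beta x/U$, so that $K'=\beta/U^2$. In the second branch define,
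on $[x_*,1]$,
\[
 K=\lambda+\delta-\frac\delta x,\qquad D=\frac{2\delta}x-\delta+\mu,\qquad
 U=wx\Bigl\{\frac1\mu+\frac1{2\delta}\log\frac{D}{\delta+\mu}\Bigr\}.
\]
On this interval $U>0$ and
\begin{equation}\label{eq:der}
 U'=\frac Ux-\frac w{xD},\qquad U''=-\frac{2\delta w}{x^3D^2}<0 .
\end{equation}

(i) The first branch is immediate. In the second, $D(x_*)=w$, and by (\ref{eq:w}) both definitions
give
\[
 U(x_*)=\frac{x_*(N-w)}{2\delta},\quad U'(x_*)=a,\quad K(x_*)=\frac{N-w}2,\quad
 K'(x_*)=\frac\delta{x_*^2}.
\]
This proves (i). Note also that $a\ge U'(1)>0$.

(ii) At $x=1$ both sides equal $\lambda$ in the first branch and $\delta w/\mu$ in the second. It
remains to check that $(DU')'=UK''$. Both sides equal $-2aK'$ on $[0,x_*]$, and by (\ref{eq:der})
both equal $-2\delta U/x^3$ on $[x_*,1]$.

(iii) On $[0,x_*]$ we have $v=(\lambda+\delta)U^2/\beta-(U^2-1)/a$. This is affine in $U^2$, hence
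monotone, and $v(0)>0$. In the first branch $v(1)=\delta/\lambda-\mu/(\delta+\mu)\ge0$. In the
second branch $v=0$ on $[x_*,1]$.

(iv) Wherever $U''\ne0$ we have $\delta(1/x-1)=\lambda-K$. Integration by parts in (\ref{eq:J})
therefore gives $J=2\int UU'K'-\int DU'^2$. Multiplying (ii) by $U'$ and integrating gives
$\int DU'^2=\int UU'K'+\int(U-1)U'K'$. Hence $J=\int U'K'$. By (ii) at $x=0$ this equals
$Na-\beta$, which is $\lambda^2\phi/\delta$ in both branches.
\end{proof}

The function $v$ will be a prior variance. The first branch ends exactly where the variance needed
to make constant weights optimal would become negative.

\subsection{Priors on the triangular group}\label{a3}
Here $q=\nu+1$ and $r=m-1\ge1$. Let $\B V=\Diag(v_1,\dots,v_q)$ be positive definite. Let
$X\sim\C N_q(0,\B V)$ be independent of a $q\times q$ matrix $\bT$ distributed as in (W1). Put
$y=\bT^{-1}X$, define $t_k$ and $Y_k$ as before, and let
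\[
 h=\bT^*\B V^{-1}X,\qquad\B Q=\bT^*\bT+r\bI,\qquad
 \bar h=\E[h\mid y],\qquad\bar{\B Q}=\E[\B Q\mid y].
\]
The following lemma is a Hunt--Stein argument. The lower triangular group is solvable, hence
amenable. It therefore carries compactly supported probability measures $\pi_i$ such that, for each
group element, the total variation distance between $\pi_i$ and its right translate by that element
tends to zero; see Bondar and Milnes~\cite{BM}.

\begin{lem}\label{lem:haar}
$\kappa\nu^2\,\E|X|^{-2}\le\E[\bar h^*\bar{\B Q}^{-1}\bar h]$.
\end{lem}
\begin{proof}
Let $\B\Lambda\sim\pi_i$ be independent of $(\bT,X)$, and apply Lemma~\ref{lem:red} with
$\bPsi=\B\Lambda\B\Lambda^*$ and $\bGam=\B\Lambda\B V\B\Lambda^*$. The data are $\B\Lambda X$ and
$\B\Lambda\bT\bT^*\B\Lambda^*$, or equivalently $\B C=\B\Lambda\bT$ and $y$. Writing $g=\B Cf$, we
get
\[
 \kappa\nu^2\,\E|X|^{-2}\le\sup_{f(\B C,y)}\E[2\re(h^*f)-f^*\B Qf].
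\]
Put $f_0=\bar{\B Q}^{-1}\bar h$ and $\varepsilon=h-\B Qf_0$. Then $\E[\varepsilon\mid y]=0$, and
$\varepsilon$ is square integrable because $|f_0|\le|\bar h|/r$. Expanding about $f_0$ and using
$\B Q\ge r\bI$, we bound the supremum by
\[
 \E[\bar h^*\bar{\B Q}^{-1}\bar h]+r^{-1}\E\bigl|\E[\varepsilon\mid\B C,y]\bigr|^2 .
\]
The total variation distance between the law of $(\B C,\bT,X)$ and the product of $\pi_i$ with the
law of $(\bT,X)$ tends to zero. Let $\varepsilon_1(\bT,X)$ be bounded with
$\E[\varepsilon_1\mid y]=0$, and put $f_1=\E[\varepsilon_1\mid\B C,y]$. The uniformly bounded
variable $\varepsilon_1^*f_1$ has mean zero under the product law, so
$\E|f_1|^2=\E[\varepsilon_1^*f_1]\to0$. Such $\varepsilon_1$ approximate $\varepsilon$ in $L^2$, and
conditioning is a contraction. The last term of the bound therefore tends to zero as $i\to\infty$.
\end{proof}

\begin{lem}\label{lem:resid}
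Let $a_1,\dots,a_q$ be real constants, $f=(a_ky_k)$ and $u_k=1+\sum_{l\le k}a_lt_l$. The $l$th
coordinate of $\bar h-\bar{\B Q}f$ is $\rho_ly_l$, where $\rho_l=\sum_{k\ge l}c_ku_k-D_la_l$ and
\[
 c_k=\frac2{v_k+Y_k}+\frac{(n-k)(v_{k+1}-v_k)}{(v_k+Y_k)(v_{k+1}+Y_k)}\quad(k<q),\qquad
 c_q=\frac{d+1}{v_q+Y_q}.
\]
\end{lem}
\begin{proof}
Let $T_k$ be the $k$th row of $\bT$. The map $y\mapsto\bT y$ has Jacobian $\prod_kT_{kk}^2$, so the
conditional density of $\bT$ given $y$ is proportional to
\begin{equation}\label{eq:post}
 \prod_kT_{kk}^{2(n-k+2)-1}\exp\{-T_k(\bI+yy^*/v_k)T_k^*\}.
\end{equation}
Let $\B M_{k,i}$ be the inverse of the leading $i\times i$ block of $\bI+yy^*/v_k$, padded with
zeros. Multiplying $T_k$ on the right by the Cholesky factor of $\bI+yy^*/v_k$ gives a row whose
first $k$ entries have second moment matrix $\Diag(1,\dots,1,n-k+2)$. Hence
\[
 \E[T_k^*T_k\mid y]=(n-k+2)\B M_{k,k}-(n-k+1)\B M_{k,k-1}.
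\]
For $l\le i$, the $l$th coordinate of $\B M_{k,i}(y/v_k-f)$ is $y_l\{u_i/(v_k+Y_i)-a_l\}$. Since
$h-\B Qf=\sum_kT_k^*T_k(y/v_k-f)-rf$, we obtain
\[
 \rho_l=\sum_{k=l}^q\frac{(n-k+2)u_k}{v_k+Y_k}-\sum_{k=l}^{q-1}\frac{(n-k)u_k}{v_{k+1}+Y_k}
 -(n+q+r+2-2l)a_l ,
\]
which is the stated formula.
\end{proof}

\begin{lem}\label{lem:limit}
If $n\to\infty$ and $(m,\nu,d)/n\to(\mu,\lambda,\delta)$ with all three limits positive, then
$\limsup\kappa\le\phi(\mu,\lambda,\delta)$.
\end{lem}
\begin{proof}
Take $U,K,D,v$ from Lemma~\ref{lem:saddle}; here $\lambda+\delta=1$. The functions $v$ and $U'$ are
Lipschitz. Put
\[
 \xi_k=K^{-1}(\lambda k/q),\qquad v_k=v(\xi_k)+1/n,\qquad a_k=U'(\xi_k),
\]
and let $f$ and $\rho_l$ be as in Lemma~\ref{lem:resid}. Conditioning on $\bT$ shows that
$\E[h^*f]=\sum_ka_k$. Complete the square about $f$ in Lemma~\ref{lem:haar}, and use
$\bar{\B Q}\ge r\bI$ and Jensen's inequality. This gives
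\begin{equation}\label{eq:final}
 \frac{\kappa\nu^2}{\sum_kv_k}\le\sum_ka_k+\E\sum_lt_l\Bigl(a_l\rho_l+\frac{\rho_l^2}r\Bigr).
\end{equation}
Since $vK'=\{(1-K)x\}'$, we have $n^{-1}\sum_{l\le k}v_l=\{1-K(\xi_k)\}\xi_k+o(1)$ uniformly in $k$.
In particular $n^{-1}\sum_kv_k\to\delta$. Also
$n^{-1}\sum_ka_k\to\int U'K'=\lambda^2\phi/\delta$. It is therefore enough to show that the
expectation in (\ref{eq:final}) is $o(n)$.

By (W2), $Y_k$ is $\sum_{l\le k}|X_l|^2$ divided by an independent ${\rm Ga}(n-k+1)$ variable. The
law of large numbers and monotonicity in $k$ give $\max_k|Y_k-\xi_k|\to0$ in probability. Summation
by parts then gives $\max_k|u_k-U(\xi_k)|\to0$ in probability. The function $v+x=(1-K)/K'$ is
bounded away from zero, and
\[
 \frac{2K'}{v+x}+\frac{(1-K)v'}{(v+x)^2}=-K''.
\]
Consequently, uniformly in $l$,
\[
 \frac1n\sum_{k\ge l}c_ku_k=U(1)K'(1)-\int_{\xi_l}^1UK''+o_P(1)=D(\xi_l)U'(\xi_l)+o_P(1).
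\]
The last step is integration by parts and Lemma~\ref{lem:saddle}(ii). As $D_l/n=D(\xi_l)+o(1)$
uniformly, $\max_l|\rho_l|/n\to0$ in probability.

It remains to pass to expectations. Since $v(0)>0$, there is $\epsilon>0$ such that $v_k\ge\epsilon$
for $k\le k_0+1$, where $k_0=\lfloor\epsilon n\rfloor$. Hence, for a constant $C$,
\[
 \max_l|\rho_l|/n\le C(1+Y_q)(1+Y_{k_0}^{-2}).
\]
By the gamma representation above, each fixed moment of $Y_q$ and of $1/Y_{k_0}$ is bounded for
large $n$. Thus $Y_q(\max_l|\rho_l|/n)^i$ is uniformly integrable for $i=1,2$, and its mean tends to
zero. Since $\sum_lt_l=Y_q$ and $r/n\to\mu>0$, the expectation in (\ref{eq:final}) is $o(n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} M. Bilodeau, T. Kariya, Minimax estimators in the normal MANOVA model,
{\sc J. Multivariate Anal.} {\bf 28} (1989) 260--270.
\bibitem{BM} J.V. Bondar, P. Milnes, Amenability: a survey for statistical applications of
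Hunt--Stein and related conditions on groups, {\sc Z. Wahrsch. Verw. Gebiete} {\bf 57} (1981)
103--128.
\bibitem{EM1972} B. Efron, C. Morris, Empirical Bayes on vector observations: an extension of
Stein's method, {\sc Biometrika} {\bf 59} (1972) 335--347.
\bibitem{EM1976} B. Efron, C. Morris, Multivariate empirical Bayes and estimation of covariance
matrices, {\sc Ann. Statist.} {\bf 4} (1976) 22--32.
\bibitem{GKS} N. Giri, J. Kiefer, C. Stein, Minimax character of Hotelling's $T^2$ test in the
simplest case, {\sc Ann. Math. Statist.} {\bf 34} (1963) 1524--1535.
\bibitem{Goodman} N.R. Goodman, Statistical analysis based on a certain multivariate complex
Gaussian distribution (an introduction), {\sc Ann. Math. Statist.} {\bf 34} (1963) 152--177.
\bibitem{JS} W. James, C. Stein, Estimation with quadratic loss, {\sc Proc. Fourth Berkeley Symp.
Math. Statist. Probab.} {\bf 1} (1961) 361--379.
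\bibitem{Khatri} C.G. Khatri, Classical statistical analysis based on a certain multivariate
complex Gaussian distribution, {\sc Ann. Math. Statist.} {\bf 36} (1965) 98--114.
\bibitem{Konno1991} Y. Konno, On estimation of a matrix of normal means with unknown covariance
matrix, {\sc J. Multivariate Anal.} {\bf 36} (1991) 44--55.
\bibitem{Konno2013} Y. Konno, Shrinkage estimation of a mean matrix of a multivariate complex
normal distribution, arXiv:1302.1950 (2013).
\bibitem{Lillestol} J. Lillest{\o}l, Improved estimates of multivariate complex-normal regression
coefficients with application to analysis of linear time-invariant relation between time series,
{\sc J. Multivariate Anal.} {\bf 7} (1977) 512--524.
\bibitem{Pinsker} M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise,
{\sc Problems Inform. Transmission} {\bf 16} (1980) 120--133.
\bibitem{TK} H. Tsukuma, T. Kubokawa, Methods for improvement in estimation of a normal mean
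matrix, {\sc J. Multivariate Anal.} {\bf 98} (2007) 1592--1610.
\end{thebibliography}
\end{document}
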